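# Paying for the trail: The price of bias in Monte-Carlo planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Your robot has a simulator, and you ask it what its current state is worth. As with TrailBlazer, you order the answer with a variance $1/m$ and a bias $\varepsilon$ of your choice. How many simulations should that take? We answer in terms of TrailBlazer's own difficulty measure $d$, for any number of next states. For every finite $d$, the optimal expected number is
$$m+\sqrt m\,\varepsilon^{-\theta},\qquad \theta=\min\{1,(2d-1)_+\},$$
up to factors $\varepsilon^{-o(1)}$. One fixed MDP forces this cost on every planner, and one planner achieves it without knowing $d$. In particular, the PAC exponent $2+d$ can always be replaced by $2$. If $d<1/2$, you can even have a bounded, exactly unbiased estimate of the optimal value at finite expected cost. At $d=1/2$, you cannot.

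## 1 Introduction

Monte-Carlo planning estimates the optimal value of one state of a discounted Markov decision process (MDP) from a generative model. Its cost is the number of calls to the model. We want guarantees that survive when an action has infinitely many possible next states.

Grill, Valko and Munos [1] brought two ideas to this setting. The first is to request two things separately from a node of the planning tree: bias at most $\varepsilon$, and sub-Gaussian fluctuations of variance $O(1/m)$. The second is a measure $d$ of how hard the near-optimal paths are to identify.

Their algorithm, TrailBlazer, is built on the two-parameter guarantee, for which their analysis charges $m$ times a power of $1/\varepsilon$. Taking $m\approx\varepsilon^{-2}$, they state a probably approximately correct (PAC) sample complexity of $\widetilde O(\varepsilon^{-2-d})$. They give no lower bound. We determine how far these results can be improved.

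### 1.1 Related work

Sparse sampling [2] handles any number of next states at superpolynomial cost. StOP [3] and MDP-GapE [4] have problem-dependent bounds when that number is finite. Beck et al. [5] obtain polynomial cost for all discounted MDPs with finitely many actions, with an exponent that depends on the number of actions and on the discount factor. We borrow their multilevel decomposition of value iteration. For a single layer of maxima, Giles and Goda [6] reach $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. Smooth Bellman operators are exploited in [7, 8], where the target is a regularized value.

Removing bias by drawing a random level is the method of Rhee and Glynn [9]. Syed and Wang [10] apply it to nested expectations of fixed depth. These estimators control a few moments, which is much weaker than being sub-Gaussian.

Bounded unbiased estimation of a function of a coin is the Bernoulli factory problem [11]. Nacu and Peres [12] and Holtz, Nazarov and Peres [13] relate its cost to smoothness. Our Lemma 1 adapts their subsampling and higher-order correction ideas; see also [14]. Our rate $1/\varepsilon$ for one tied node corresponds to the rate of [12] for Lipschitz functions. These results concern one function of directly observed coins, and applying them at each level of a tree would multiply their costs.

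Our lower bounds compare an MDP with a mixture of two opposite perturbations. Such mixtures are classical. Nguyen [15] uses them, with related earlier work, for adaptive estimation with one level of nesting. We know of no earlier lower bound in terms of $d$, or for the two-parameter guarantee in planning.

### 1.2 Our contributions

For $m$ between a large constant and a small multiple of $\varepsilon^{-2}$, the optimal expected cost is as follows.

| Difficulty | Cost of variance $1/m$ and bias $\varepsilon$ |
|---|---|
| $d<1/2$ | $\Theta(m)$, even for $\varepsilon=0$ |
| $1/2\le d<1$ | $m+\sqrt m\,\varepsilon^{1-2d}$, up to $\varepsilon^{-o(1)}$ |
| $1\le d<\infty$ | $m+\sqrt m/\varepsilon$, up to logarithms |

We also prove the following.

- **The subpolynomial factor is real.** With $K$ actions and discount $\gamma$ such that $K\gamma^2>1$, the factor on the second term of the middle row is $\exp\widetilde\Theta(\sqrt{\log(1/\varepsilon)})$.
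- **The PAC exponent is $2$ for every finite $d$.** For $d<1$, the cost is $O(\varepsilon^{-2}\log(1/\delta))$.
- **Bounded unbiased estimation has sharp thresholds.** Finite expected cost is guaranteed by $d<1/2$, but not by $d=1/2$. If gaps below $x$ have probability $O(x^b)$, it is guaranteed by $b>1$, but not by $b=1$. Lemma 1 of [1] assumes $b>2$.

## 2 The algorithm

**The objective.** The actions form the set $[K]$, with $K\ge2$. The discount factor is $\gamma\in(0,1)$, and we put
$$B=\frac1{1-\gamma},\qquad \beta_n=B\gamma^n .$$
A call at $(s,a)$ returns, as requested, a fresh reward in $[0,1]$ with mean $\bar r(s,a)$, or a fresh next state $s'$. Write $P_af(s)=\mathbb E f(s')$.

Let $V$ and $Q$ be the optimal value functions, and fix an optimal deterministic policy $\pi^*$. Put $\Delta(s,a)=V(s)-Q(s,a)$. The *gap* of $s$ is $\Delta(s)=\min_{a\ne\pi^*(s)}\Delta(s,a)$.

A planner starts from the root $s_0$, makes an almost surely finite number $T$ of adaptive calls, and outputs $Z$. For $m\ge1$ and $\varepsilon\ge0$, it is **$(m,\varepsilon)$-accurate** if, on every MDP,
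$$\mathbb E\,e^{\lambda(Z-V(s_0))}\le\exp\Big(\varepsilon|\lambda|+\frac{\sigma^2\lambda^2}2\Big)\quad\text{for all }\lambda\in\mathbb R,\qquad \sigma=\frac B{\sqrt m}.\tag{1}$$
This is Equation (1) of [1], where a failure event is also allowed (see Section 5.1). It implies
$$|\mathbb EZ-V(s_0)|\le\varepsilon,\qquad \mathbb P\big(|Z-V(s_0)|>\varepsilon+u\big)\le2e^{-u^2/(2\sigma^2)}.\tag{2}$$

We write $L=\log(1/\varepsilon)$. Constants $C,c>0$ may change from line to line. They may depend on $K$, $\gamma$ and the parameters in Definitions 1 and 2, but never on $m$, $\varepsilon$, $\delta$ or $n$.

### 2.1 Description of the algorithm

Our planner, Cairn, estimates the increments of a smoothed value iteration. Let $U_1,\dots,U_K$ be independent, with a fixed smooth even density supported in $[-1,1]$. For $n\ge1$ and nonempty $A\subseteq[K]$, put
$$\eta_n=\frac{\beta_n}{4n^2},\qquad F_n^A(x)=\mathbb E\max_{a\in A}(x_a+\eta_nU_a).$$
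Put also $F_0^A\equiv B/2$ and $V_0\equiv B/2$, and define
$$Q_n(s,a)=\bar r(s,a)+\gamma P_aV_{n-1}(s),\qquad V_n(s)=F_n^{[K]}(Q_n(s,\cdot)).$$
The routine $\mathrm{Diff}_n(s)$ will have mean $V_n(s)-V_{n-1}(s)$ and absolute value at most $C_1\beta_n$. The constant $C_1\ge1$ is fixed in Appendix B.

A *batch* is a finite family of independent random vectors $Y_i$ with deterministic bounds $\|Y_i\|_2\le b_i$. Its *mean* is $\sum_i\mathbb EY_i$, and its *radius* is $(\sum_ib_i^2)^{1/2}$.

**Lemma 1.** *Consider a batch with mean $\mu$ and radius at most $\rho$. Let $f$ be a $C^3$ function with $|f|\le\Lambda$ and $\rho^3\|D^3f\|\le\Lambda$ everywhere. There is a procedure $\mathrm{Unbias}(f)$ with these properties.*

1. *It draws a random number of independent copies of the batch. That number is chosen in advance, does not depend on $f$, and has mean at most $9$.*
2. *Its output has mean $f(\mu)$ and absolute value at most $24\Lambda$.*
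3. *Its output is a linear combination of values $f(\sum_iy_i)$, where each $y_i$ is an average of observed copies of $Y_i$. The coefficients sum to one.*

**AVG nodes.** An AVG node produces a batch with mean $Q_k(s,a)$ and radius at most $\rho$.

> **Algorithm 1: $\mathrm{Batch}(s,a,k,\rho)$**
>
> Put $m_j=\lceil kC_1^2\beta_j^2/\rho^2\rceil$ for $0\le j<k$. Return the family consisting of:
> - $m_0$ variables $(r+\gamma B/2)/m_0$, each with a fresh reward $r$;
> - for each $1\le j<k$, $m_j$ variables $\gamma\,\mathrm{Diff}_j(s')/m_j$, each with a fresh next state $s'$.

**MAX nodes.** A MAX node screens its actions by successive elimination [16], as in TrailBlazer.

> **Algorithm 2: $\mathrm{Test}_n(s)$**
>
> Start with all actions. For $k=1,\dots,n-1$, as long as at least two remain:
> 1. For each remaining $a$, let $\widehat Q_a$ be the sum of $\mathrm{Batch}(s,a,k,\beta_k/(2Kn))$.
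> 2. Remove the actions whose estimate is more than $7\beta_k$ below the largest.
>
> Return the remaining set.

Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi(0)=0$ and $\phi=1$ on $[1/2,\infty)$. Fix a smooth compactly supported $\psi$ with $\psi(z)=z$ on $[-3,3]$. Define
$$\chi_A(p)=\prod_{a\in A}\phi(p_a)\prod_{a\notin A}(1-\phi(p_a)),\qquad f_n^A(x,y)=\beta_{n-1}\,\psi\Big(\frac{F_n^A(x)-F_{n-1}^A(y)}{\beta_{n-1}}\Big).$$

> **Algorithm 3: $\mathrm{Diff}_n(s)$**
>
> 1. Treat the indicator vector of $\mathrm{Test}_n(s)$ as a one-element batch. Compute $w_A=\mathrm{Unbias}(\chi_A)$ for all nonempty $A$, using the same draws. Let $\mathcal L$ be the union of the sets returned by these tests.
> 2. If $\mathcal L=\{a\}$, draw $s'$ from $(s,a)$ and return $\gamma\,\mathrm{Diff}_{n-1}(s')$.
> 3. Otherwise return $\sum_{\emptyset\ne A\subseteq\mathcal L}w_A\,\mathrm{Unbias}(f_n^A)$, using fresh draws. For each $a\in A$, the batch contains $\mathrm{Batch}(s,a,n,\eta_n)$ in coordinate $x_a$ and $\mathrm{Batch}(s,a,n-1,\eta_n)$ in coordinate $y_a$.

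For $n=1$, step 2 never applies and $y$ is omitted.

> **Algorithm 4: $\mathrm{Cairn}(m,\varepsilon)$**
>
> Let $n_\varepsilon$ be the least $n\ge0$ with $\beta_n\le\varepsilon$, or $\infty$ if $\varepsilon=0$. Let $n_\sigma$ be the least $n\ge0$ with $2C_1\sum_{j>n}\beta_j\le\sigma$. Start from $Z=B/2$.
> 1. For $1\le n\le\min(n_\sigma,n_\varepsilon)$, add the average of $\lceil4n^2C_1^2\beta_n^2/\sigma^2\rceil$ runs of $\mathrm{Diff}_n(s_0)$.
> 2. Select at most one level with $n_\sigma<n\le n_\varepsilon$, choosing $n$ with probability $p_n=2C_1\beta_n/\sigma$. If a level is selected, add $\mathrm{Diff}_n(s_0)/p_n$.

## 3 Key ideas

### 3.1 Bias costs $\sqrt m$

Suppose that resolving a close decision changes the value by $J\ll\sigma$. A planner can resolve it with probability $p$ and divide the correction by $p$. A variance constraint would allow $p\approx(J/\sigma)^2$, but sub-Gaussian tails require roughly $p\ge J/\sigma$. Our lower bound shows that no other strategy does much better. With a gap $x$, the resulting cost is about $J/(\sigma x^2)$.

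At difficulty $d<1$, a gap of $\varepsilon^d$ can sit at a depth where the discount is $\varepsilon^{1-d}$. Then $J\approx\varepsilon$, and the cost is $\sqrt m\,\varepsilon^{1-2d}$.

### 3.2 Pruning without bias

A test occasionally removes the best action. Correcting for this by importance sampling would require large weights. We use the bounded signed weights $w_A$ instead. A good action survives with probability at least $1/2$, and $\phi$ equals one there. Every set that omits a good action therefore has expected weight exactly zero.

### 3.3 Close decisions do not multiply

The definition of $d$ multiplies the costs of the close decisions along a path. In Cairn, an AVG node requests an increment of size $\beta_j$ only about $\beta_j^2/\rho^2$ times, so these costs telescope. What remains is a polylogarithmic overhead per close decision, and finite $d$ makes long sequences of close decisions very rare.

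## 4 Cairn is accurate and nobody is much cheaper

**Theorem 1.** *For all $m\ge1$ and $\varepsilon\ge0$, Cairn terminates almost surely, is $(m,\varepsilon)$-accurate, and satisfies $|Z|\le B+C_1B^2$.*

### 4.1 Definition of the problem difficulty

Call $s$ *$n$-undecided* if $\Delta(s)<16\beta_{n-1}$, and let $A_n(s)=\{a:\Delta(s,a)\le16\beta_{n-1}\}$. Put $W_0^\xi=1$ and
$$W_n^\xi(s)=(\xi\gamma^{-2n})^{\mathbf 1\{s\text{ is }n\text{-undecided}\}}\sum_{a\in A_n(s)}P_aW^\xi_{n-1}(s).$$
Then $W_n^\xi(s_0)$ is the expectation in Definition 3 of [1] at tree depth $h=2n$.

**Definition 1.** An MDP has *difficulty at most $d$* if, for every $\xi\ge1$, there is $\alpha_\xi$ such that $W_n^\xi(s_0)\le\alpha_\xi\gamma^{-2dn}$ for all $n$.

**Definition 2.** An MDP has *margin $b$* if $\Delta(s_0)>0$ and there is $c_0$ with the following property. For every path $s_0,a_0,\dots,s_t,a_t$ with $a_i\in A_{t+1-i}(s_i)$ for all $i\le t$, the next state satisfies $\mathbb P(\Delta(s')\le x)\le c_0x^b$ for all $x>0$.

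### 4.2 Lower bounds

The first bound applies to individual MDPs, even if the planner was designed with that MDP in mind. Let $\nu=(1-\gamma)\sum_t\gamma^t\,\mathbb P^{\pi^*}(s_t\in\cdot)$.

**Theorem 2.** *Consider an MDP whose rewards are Bernoulli with means in $[1/4,3/4]$.*

*(a) Let $\Delta\le x\le1/8$ on a set $S$ of states. Suppose that $J=x\nu(S)$ is positive and $8\varepsilon\le J\le\sigma$. Then every $(m,\varepsilon)$-accurate planner has*
$$\mathbb ET\ge\frac{cJ}{\sigma x^2\sqrt{\log(e\sigma/J)}}.$$

*(b) If a planner is unbiased on every MDP, with output in a fixed interval of length $R$, then*
$$\mathbb ET\ge\frac1{256R}\int_{\{\Delta\le1/8\}}\frac{d\nu}{\Delta}.$$

*(c) If $\varepsilon\le\sigma$ and $m\ge72^2$, every $(m,\varepsilon)$-accurate planner has $\mathbb ET\ge cm$.*

**Theorem 3.** *(a) For every $d>1/2$, there is one MDP of difficulty at most $d$ on which, for all $0<\varepsilon\le c$ and $1\le m\le c\varepsilon^{-2}$, every $(m,\varepsilon)$-accurate planner has*
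$$\mathbb ET\ge c\big(m+\sqrt m\,\varepsilon^{-\min(1,2d-1)}L^{-5}\big).$$

*(b) There are an MDP of difficulty at most $1/2$ and an MDP of margin $1$ on which every planner as in Theorem 2(b) has $\mathbb ET=\infty$.*

If the MDP may depend on $\varepsilon$, the cost exceeds this power law by more than any power of $L$.

**Theorem 4.** *Let $K\gamma^2>1$ and $1/2\le d<1$. There are constants $(\alpha_\xi)$ such that the following holds for $0<\varepsilon\le c$ and $1\le m\le c\varepsilon^{-2}$. Every $(m,\varepsilon)$-accurate planner has*
$$\mathbb ET\ge\sqrt m\,\varepsilon^{1-2d}e^{c\sqrt L}$$
*on some MDP that satisfies Definition 1 with these constants.*

### 4.3 Matching sample complexity

**Theorem 5.** *On an MDP of difficulty at most $d$, for $0<\varepsilon\le1/9$, Cairn satisfies*
$$\mathbb ET\le\begin{cases}Cm,&d<1/2,\\ Cm+\sqrt m\,\varepsilon^{1-2d}e^{C\sqrt L\log L},&1/2\le d<1,\\ C\,(m+\sqrt m/\varepsilon)\,L^{8\lceil d\rceil+12},&1\le d<\infty.\end{cases}$$
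*If $d<1/2$, or if the MDP has margin $b>1$, then $\mathbb ET\le Cm$ for every $\varepsilon\ge0$.*

Running Cairn with $m=8B^2\varepsilon^{-2}\log(2/\delta)$ and bias $\varepsilon/2$, and applying (2), gives the PAC bound.

**Corollary 1.** *If $d$ is finite, $V(s_0)$ can be estimated within $\varepsilon$ with probability $1-\delta$ at expected cost $C\varepsilon^{-2}\log(2/\delta)L^{8\lceil d\rceil+12}$. If $d<1$, the power of $L$ can be dropped.*

Theorems 1, 3(b) and 5 give the two thresholds.

**Corollary 2.** *$\mathrm{Cairn}(1,0)$ is bounded and unbiased on every MDP. Its expected cost is finite whenever $d<1/2$ or $b>1$. No bounded unbiased planner extends this to $d=1/2$ or to $b=1$.*

## 5 Discussion

### 5.1 On the two definitions

In [1], inequality (1) is required only conditionally on an event of probability $1-\delta$. The law of $Z$ is then within total variation $\delta$ of a law satisfying (1), so Lemma 3 below loses at most $2\delta$. Theorems 3(a) and 4 therefore also hold for that version when $\delta\le\varepsilon^2$. In the bounds of [1], this choice of $\delta$ costs only logarithms.

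We take the definition of $d$ literally, so the depth $h$ counts both kinds of node. Normalizing by the number of transitions would move the thresholds $1/2$ and $1$ to $1$ and $2$. The PAC exponent would still be $2$ for every finite $d$.

### 5.2 What remains open

We count calls only. Lemma 1 averages over exponentially many subsamples, so we do not claim that Cairn is computationally efficient, and our constants are exponential in $K$. We have not determined the best power of $L$ for $d\ge1$. Theorems 4 and 5 differ by a factor $\log L$ in the second-order exponent, and Theorem 4 assumes $K\gamma^2>1$. We do not address the separate bound of [1] for finitely many next states.

## A Proof of Lemma 1

Let $g(N)$ be the expectation of $f$ at the average of $N$ independent batch sums. By bounded convergence, $g(N)\to f(\mu)$. Telescoping $2g(2N)-g(N)$ gives
$$f(\mu)=2g(2)-g(1)+\sum_{N=1,2,4,\dots}\big[2g(4N)-3g(2N)+g(N)\big].\tag{3}$$

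Choose $N\in\{1,2,4,\dots\}$ with probability $q_N=(1-2^{-3/2})N^{-3/2}$, and draw $4N$ batches. The expected number of batches is $\sum_N4Nq_N<9$.

For each $i$, split the $4N$ copies of $Y_i$ into $N$ groups of four. For $j\in\{1,2,4\}$, pick a uniform $j$-element subset of each group, independently across all groups. Let $X_j$ be the sum of all picked vectors, divided by $jN$. Then $\mathbb Ef(X_j)=g(jN)$. Define
$$H_N=\mathbb E\big[2f(X_4)-3f(X_2)+f(X_1)\,\big|\,\text{the batches}\big].$$
This is a finite average that the procedure can compute.

Condition on the batches. The vector $X_4$ is then fixed, and $X_j-X_4$ is a sum of independent centered vectors, $N$ for each $i$, of norm at most $2b_i/N$. By the variance formula for sampling without replacement, its covariance is $(1/j-1/4)\Sigma$, where $\Sigma$ does not depend on $j$.

Expanding the fourth moment gives $\mathbb E\|X_j-X_4\|^4\le3(4\rho^2/N)^2$. Hence $\mathbb E\|X_j-X_4\|^3\le19\rho^3N^{-3/2}$.

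Now expand $f$ to second order at $X_4$. The constant and linear terms of $H_N$ vanish. So does the quadratic term, because $-3(1/2-1/4)+(1-1/4)=0$. For every realization of the batches,
$$|H_N|\le\frac{3+1}6\cdot19\Lambda N^{-3/2}\le13\Lambda N^{-3/2}.$$

Output $2f(\bar X_2)-f(\bar X_1)+H_N/q_N$, where $\bar X_j$ averages the first $j$ batch sums. By (3), its mean is $f(\mu)$. Its absolute value is at most $3\Lambda+21\Lambda$. Property 3 holds by construction. ∎

## B Consistency

### B.1 The smoothed values

We have $|F_n^A(x)-\max_{a\in A}x_a|\le\eta_n$. By induction,
$$|V_n-V|\le\beta_n\Big(\frac12+\sum_{j\le n}\frac1{4j^2}\Big)\le\beta_n,\qquad |Q_n-Q|\le\beta_n.\tag{4}$$

Fix $s$ and $n$, and put $G_A=F_n^A(Q_n(s,\cdot))-F_{n-1}^A(Q_{n-1}(s,\cdot))$. Both terms are within $\frac54\beta_{n-1}$ of $\max_{a\in A}Q(s,a)$. So $|G_A|\le3\beta_{n-1}$, and
$$f_n^A\big(Q_n(s,\cdot),Q_{n-1}(s,\cdot)\big)=G_A\quad\text{for every nonempty }A.\tag{5}$$

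Call $A$ *complete* if it contains every action with $\Delta(s,a)\le3\beta_{n-1}$. For $j\in\{n-1,n\}$ with $j\ge1$, we have $2\beta_j+2\eta_j\le3\beta_{n-1}$. By (4), an action outside a complete set therefore never attains the maximum that defines $V_j(s)$. Thus
$$G_A=V_n(s)-V_{n-1}(s)\quad\text{for every complete }A.\tag{6}$$

### B.2 The routine Diff

We prove by induction on $n$ that $\mathrm{Diff}_n(s)$ terminates almost surely, has mean $V_n(s)-V_{n-1}(s)$, and is bounded by $C_1\beta_n$.

It makes finitely many calls to lower levels, so it terminates. By the induction hypothesis, $\mathrm{Batch}(s,a,k,\rho)$ has mean $Q_k(s,a)$ for $k\le n$. Since $r+\gamma B/2\le B$, its squared radius is at most $\sum_{j<k}C_1^2\beta_j^2/m_j\le\rho^2$.

**The test.** Call an estimate at stage $k$ *good* if it is within $\beta_k$ of $Q_k(s,a)$, and hence within $2\beta_k$ of $Q(s,a)$. By Hoeffding's inequality, a run of $\mathrm{Test}_n$ contains a bad estimate with probability at most
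$$2Kn\,e^{-2K^2n^2}\le e^{-4n^2}.\tag{7}$$
As long as all estimates are good, two facts hold.

- **(T1)** Every action with $\Delta(s,a)\le3\beta_{n-1}$ survives. Its estimate is at least $V(s)-5\beta_k$, and no estimate exceeds $V(s)+2\beta_k$.
- **(T2)** Every survivor of stage $k$ has $\Delta(s,a)\le11\beta_k$. Its estimate is at least $V(s)-9\beta_k$.

**The weights.** Lemma 1 gives $|w_A|\le C_2$, where $C_2$ depends only on $K$. It also gives $\mathbb Ew_A=\chi_A(p)$, where $p_a$ is the probability that $a$ survives.

By (7) and (T1), $\chi_A(p)=0$ unless $A$ is complete. Also, $\sum_A\chi_A(p)=1$. By property 3 of Lemma 1, $w_A=0$ unless $A\subseteq\mathcal L$, and $w_{\{a\}}=1$ when $\mathcal L=\{a\}$.

**The mean.** Given the tests, the output has mean $\sum_Aw_AG_A$. In step 3, this follows from (5). In step 2, it follows because $U_a$ is centered, so that
$$G_{\{a\}}=Q_n(s,a)-Q_{n-1}(s,a)=\gamma P_a(V_{n-1}-V_{n-2})(s).$$
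By (6), the unconditional mean is $\sum_A\chi_A(p)G_A=V_n(s)-V_{n-1}(s)$.

**The bound.** The function $F_n^A$ is a Lipschitz function mollified at scale $\eta_n$. Hence $\|D^jF_n^A\|=O(\eta_n^{1-j})$ for $j=1,2,3$. The chain rule gives $|f_n^A|=O(\beta_{n-1})$ and $\|D^3f_n^A\|=O(\eta_n^{-2})$. All these constants depend only on $K$.

The batch in step 3 has radius at most $\sqrt{2K}\,\eta_n$. Lemma 1 therefore gives $|\mathrm{Unbias}(f_n^A)|\le C_3\beta_{n-1}$, where $C_3$ depends only on $K$. Neither $C_2$ nor $C_3$ depends on $C_1$, so we may set
$$C_1=\max(1,\,2^KC_2C_3/\gamma).$$
Step 3 then returns at most $C_1\beta_n$ in absolute value. So does step 2, because $\gamma\beta_{n-1}=\beta_n$.

### B.3 Proof of Theorem 1

The probabilities $p_n$ sum to at most one, by the choice of $n_\sigma$. The mean of $Z$ is $V_{n_\varepsilon}(s_0)$, with $V_\infty=V$. By (4), the bias is at most $\varepsilon$.

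The variable $Z-B/2$ is a sum of independent bounded variables, and step 2 contributes a single variable bounded by $\sigma/2$. The squares of all the bounds sum to at most
$$\sum_{n\ge1}\frac{\sigma^2}{4n^2}+\frac{\sigma^2}4\le\sigma^2.$$
Hoeffding's lemma gives (1). Finally, $|Z|\le B/2+C_1\sum_n\beta_n+\sigma/2\le B+C_1B^2$. ∎

## C Lower bounds

### C.1 Two lemmas

For three laws $\mathbb P,\mathbb P^+,\mathbb P^-$, write $\bar{\mathbb P}=(\mathbb P^++\mathbb P^-)/2$ and $\tau=\mathrm{TV}(\mathbb P,\bar{\mathbb P})$. Unmarked expectations are under $\mathbb P$.

**Lemma 2.** *Suppose $d\mathbb P^\pm/d\mathbb P=\prod_i(1\pm u_i)$, where the product has a random finite number of factors and $|u_i|\le1$. Then $\tau\le\mathbb E\min(1,\sum_iu_i^2)$.*

*Proof.* By the arithmetic-geometric mean inequality,
$$d\bar{\mathbb P}/d\mathbb P\ge\prod_i\sqrt{1-u_i^2}\ge1-\sum_iu_i^2.$$
Now use $\tau=\mathbb E(1-d\bar{\mathbb P}/d\mathbb P)_+$. ∎

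**Lemma 3.** *Suppose $Z$ satisfies the inequality in (1) with center $v$ under $\mathbb P$ and $\mathbb P^-$, and with center $v+J$ under $\mathbb P^+$. If $J>0$ and $8\varepsilon\le J\le\sigma$, then*
$$\tau\ge\frac{cJ}{\sigma\sqrt{\log(e\sigma/J)}}.$$

*Proof.* Couple outputs $Z$ under $\mathbb P$ and $\bar Z$ under $\bar{\mathbb P}$ so that they agree outside an event $E$ of probability $\tau$. By (2), $\mathbb E(\bar Z-Z)\ge J/2-2\varepsilon\ge J/4$.

Suppose a variable $Y$ satisfies $\mathbb Ee^{\lambda Y}\le e^{\lambda h+\sigma^2\lambda^2/2}$ for all $\lambda>0$. Jensen's inequality gives $e^{\lambda\mathbb E[Y\mid E]}\le\mathbb Ee^{\lambda Y}/\tau$. Optimizing over $\lambda$ yields
$$\mathbb E[Y\mid E]\le h+\sigma\sqrt{2\log(1/\tau)}.$$
Apply this to $\bar Z-v$ with $h=J+\varepsilon$, and to $v-Z$ with $h=\varepsilon$. We get
$$J/4\le\tau\big(J+2\varepsilon+2\sigma\sqrt{2\log(1/\tau)}\big)\le4\sigma\tau\sqrt{\log(e/\tau)}.$$
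Since $\log(e/\tau)\le1/\tau$, this implies $\tau\ge(J/(16\sigma))^2$. Hence $\log(e/\tau)\le7\log(e\sigma/J)$. Substituting this in the last display proves the lemma. ∎

### C.2 Proof of Theorem 2

Let $\Delta\le x\le1/8$ on $S$, and put $J=x\nu(S)$. Form two MDPs by adding $\pm\zeta$ to the mean reward of every pair $(s,a)$ with $s\in S$ and $a\ne\pi^*(s)$.

The minus sign leaves the optimal value unchanged. For the plus sign, first take $\zeta=2x$. Follow $\pi^*$ until the first visit to $S$, at time $t_S$, play the second-best action once, and resume $\pi^*$. This gains at least $x\,\mathbb E\gamma^{t_S}\ge J$. By continuity, some $\zeta\le2x$ raises the optimal value by exactly $J$. Fix that $\zeta$.

Let $\mathbb P,\mathbb P^\pm$ be the laws of the planner's transcript. A call to a modified reward of original mean $p$ contributes a likelihood factor $1\pm u$, where $u=\zeta/p$ or $u=-\zeta/(1-p)$. So $|u|\le8x\le1$. If $T_S$ counts the calls at states in $S$, Lemma 2 gives
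$$\tau\le64x^2\,\mathbb ET_S.\tag{8}$$

**(a)** Combine (8) with Lemma 3.

**(b)** Unbiasedness gives $J/2=\bar{\mathbb E}Z-\mathbb EZ\le R\tau$. By (8), $\mathbb ET_S\ge\nu(S)/(128Rx)$. Sum this over the disjoint sets $S=\{x/2<\Delta\le x\}$ for $x=1/8,1/16,\dots$, on which $1/x\ge1/(2\Delta)$. If $\nu(\Delta=0)>0$, take $S=\{\Delta=0\}$ and let $x\to0$.

**(c)** Add $9/\sqrt m\le1/8$ to every mean reward. This raises the value by $9\sigma$. By (2), the planner distinguishes the two MDPs with error at most $2e^{-9/2}$ under each. The Kullback–Leibler divergence between the transcripts is therefore at least a constant. By the chain rule, it is at most $C\,\mathbb ET/m$. ∎

### C.3 Proof of Theorem 3

Depth is now measured in transitions. A state at depth $t<n$ *counts at horizon $n$* if its gap is at most $16\beta_{n-t-1}$. By induction,
$$W_n^\xi(s_0)\le\sup_{\text{paths}}\ \prod_{t:\ s_t\text{ counts}}K\xi\gamma^{-2(n-t)}.\tag{9}$$
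We use two consequences.

- **(F1)** States of gap at least $1/2$ count only in the last $O(1)$ steps. Together they contribute at most a constant $C_\xi$ to (9).
- **(F2)** Let $1/2\le d<1$. A state at depth $t$ with gap at least $\gamma^{td/(1-d)}/8$ counts only if $n-t\le dn+C$. It then contributes at most $C_\xi\gamma^{-2dn}$.

In the following examples, transitions do not depend on the action and rewards are Bernoulli. At a *plain* state, action 1 has mean $3/4$ and the others have mean $1/4$. An *$x$-state* is the same, except that action 2 has mean $3/4-x$, so its gap is $x$. All unspecified states are plain.

**Part (a), $d\ge1$.** Let the root be a $0$-state that is never revisited. By (9) and (F1), the difficulty is at most $1$. Apply Theorem 2(a) with $S=\{s_0\}$ and $x=8B\varepsilon$, so that $J=8\varepsilon$. This gives $\mathbb ET\ge c\sqrt m/(\varepsilon\sqrt L)$.

**Part (a), $1/2<d<1$.** For each $t\ge1$, the root leads to a chain numbered $t$ with probability $1/(t(t+1))$. The state of that chain at depth $t$ is an $x_t$-state, where $x_t=\gamma^{td/(1-d)}/8$. By (F1) and (F2), the difficulty is at most $d$.

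Taking $S$ to be this one state gives
$$J_t=\frac{(1-\gamma)\gamma^{t/(1-d)}}{8t(t+1)}.$$
Choose the largest $t$ with $J_t\ge8\varepsilon$. Then $t\le CL$ and $J_t\le C\varepsilon\le\sigma$. It follows that $x_t\le C(\varepsilon L^2)^d$. Theorem 2(a) gives $\mathbb ET\ge c\sqrt m\,\varepsilon^{1-2d}L^{-5}$.

In both cases, Theorem 2(c) supplies the term $m$ when $m\ge72^2$. For smaller $m$, the other term dominates.

**Part (b).** Take a single chain with a $(\gamma^t/8)$-state at each depth $t=4,16,64,\dots$. By (F2) with $d=1/2$, such a state counts only if $t<n\le2t+C$. For large $n$, at most one of them counts, so the difficulty is at most $1/2$. Each of them adds $8(1-\gamma)$ to the integral in Theorem 2(b), which therefore diverges.

For the second MDP, let a plain root lead to an $x$-state with $x$ uniform on $(0,1/8]$. This MDP has margin $1$, and the integral diverges again. ∎

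### C.4 Proof of Theorem 4

We place a search problem behind a close decision. Let $t$ be the least integer with $\gamma^{t/(1-d)}\le\varepsilon$, and put
$$q=\lfloor\sqrt t/4\rfloor,\qquad\omega=\gamma^{t+q+1}/4,\qquad y=16\varepsilon/\omega.$$
Then $q\asymp\sqrt L$ and $y\le C\varepsilon^d\gamma^{-q}$. For small $\varepsilon$, we have $y\le1/4$.

**The MDP.** Rewards are deterministic. Unless stated otherwise, action 1 pays $1/2$, the other actions pay $0$, and all actions lead to an absorbing state with these same rewards. That state has value $B/2$.

A *haystack* is a complete $K$-ary tree of depth $q$, in which the action determines the child. At depth $i<q$, action 1 pays $1/2$ and the others pay $1/2-\gamma^{q-i}/(4q)$.

At most one leaf is a *needle*. At a needle, action 1 pays $3/4+j/(4q)$, where $j$ is the number of actions other than 1 on the path to it. A haystack thus has value $B/2+\gamma^q/4$ with a needle, and $B/2$ without one. In both cases, every gap at depth $i<q$ is at least $\gamma^{q-i}/(4q)$.

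A chain leads from the root, under all actions, to a state $s^\circ$ at depth $t$. There, action 1 pays $1/2$ and leads to one of $N$ haystacks, chosen uniformly. Action 2 pays $1/2+\gamma^{q+1}(1/2+y)/4$. If a fraction $\hat p$ of the haystacks contain needles, then
$$V(s_0)=B/2+\omega\max(\hat p,\,1/2+y).$$

**Its difficulty.** Call the MDP *typical* if $|\hat p-1/2|\le y/2$. In that case, $\Delta(s^\circ)\ge8\varepsilon\gamma^{-t}\ge\gamma^{td/(1-d)}$. An internal haystack state counts only if $n\le t+q+C\log(2q)$, which is at most $t+2q$ for small $\varepsilon$.

For $n\le t$ and for $n>t+2q$, (F1) and (F2) therefore give $W_n^\xi(s_0)\le C_\xi\gamma^{-2dn}$. For $t<n\le t+2q$, only the last $2q$ steps can count. Since $4q^2\le t/4$, inequality (9) gives
$$W_n^\xi(s_0)\le(K\xi)^{2q}\gamma^{-2q(2q+1)}\le C_\xi\gamma^{-t/2}\le C_\xi\gamma^{-2dn}.$$
So all typical MDPs satisfy Definition 1, with constants independent of $\varepsilon$ and $N$.

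**Three priors.** Give each haystack a needle independently with probability $p$, at a uniform leaf. Let $\mathbb P,\mathbb P^\pm$ be the laws of the transcript for $p=1/2$ and $p=1/2\pm2y$. Put $v_p=B/2+\omega\max(p,1/2+y)$.

Under each prior, $|\mathbb EV(s_0)-v_p|\le1/\sqrt N$. The bounded differences inequality then gives
$$\mathbb Ee^{\lambda(V(s_0)-v_p)}\le e^{|\lambda|/\sqrt N+\lambda^2/(8N)}.$$
For large $N$, the output thus satisfies (1) around $v_p$ with parameters $2\varepsilon$ and $2\sigma$. Lemma 3, with $J=\omega y=16\varepsilon$, yields
$$\tau\ge c\,\varepsilon\sqrt{m/L}.\tag{10}$$

**The information collected.** Only reward calls at leaves depend on the needles. Suppose that a fraction $z$ of a haystack's leaves has been examined without success. Its likelihood is $1-pz$, so its likelihood ratios are $1\pm u$ with $|u|\le4yz$. If its needle has been found, the ratios are $1\pm4y$.

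Hence $\sum u^2\le16y^2(K^{-q}T+F)$, where $F$ is the number of needles found. Under $\mathbb P$, each call finds a new needle with conditional probability at most $\frac12K^{-q}/(1-z/2)\le K^{-q}$.

Put $T_0=\lceil K^q/y^2\rceil$. Lemma 2 gives
$$\tau\le\mathbb P(T>T_0)+32y^2K^{-q}\,\mathbb E\min(T,T_0)\le33y^2K^{-q}\,\mathbb E\min(T,T_0).$$
Combining this with (10) and the bound on $y$,
$$\mathbb E\min(T,T_0)\ge c\,(K\gamma^2)^q\,\varepsilon^{1-2d}\sqrt{m/L}.$$
Atypical MDPs contribute at most $T_0\,\mathbb P(\text{atypical})$, which tends to zero as $N\to\infty$. So some typical MDP attains half of this bound. Since $K\gamma^2>1$ and $q\asymp\sqrt L$, the theorem follows. ∎

## D Sample complexity

Let $g_0=1$, and let $g_n(s)$ be one plus the expected cost of $\mathrm{Diff}_n(s)$.

**Lemma 4.** *For all $n\ge1$:*

*(a) If the difficulty is at most $d$, then $g_n(s_0)\le\gamma^{-2dn}e^{C\sqrt n\log(2n)}$.*

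*(b) If moreover $d\ge1$, then $g_n(s_0)\le Cn^{8r+1}\gamma^{-2n}$, where $r=\lceil d\rceil+1$.*

*(c) If the MDP has margin $b\in(0,2]$, then $g_n(s_0)\le\gamma^{-(2-b)n}e^{C\log^2(2n)}$.*

*Proof.* **A recursion.** A call to Batch has expected cost $\sum_jm_jP_ag_j(s)$. At stage $k$ of a test, $m_j\le Cn^5\gamma^{-2(k-j)}$. The same holds with $k=n$ in step 3 of Diff. Each stage, and step 3, uses $O(1)$ batches in expectation.

Ignoring all pruning, $\bar g_n=\sup_sg_n(s)$ therefore satisfies $\bar g_n\le Cn^6\sum_{j<n}\gamma^{-2(n-j)}\bar g_j$. Hence $\bar g_n\le C^n(n!)^7$.

Consider the work done after a bad estimate, either later in the same test or in steps 2 and 3. It uses fresh samples. By (7), its expected cost is at most $e^{-4n^2}e^{Cn\log(2n)}\le C$.

For the remaining work, (T1) and (T2) apply. Stage $k$ runs only if $s$ is $k$-undecided, and only on actions in $A_k(s)$. The same holds for step 3 with $k=n$. Step 2 uses the action $\pi^*(s)$. Thus
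$$g_n(s)\le C+P_{\pi^*(s)}g_{n-1}(s)+Cn^5\sum_{k=1}^n\mathbf 1\{s\text{ is }k\text{-undecided}\}\sum_{a\in A_k(s)}\sum_{j<k}\gamma^{-2(k-j)}P_ag_j(s).\tag{11}$$

**Unrolling.** Substitute (11) into itself. Each resulting term ends at some depth $u$, with the constant $C$ or with $g_0$. Before that, it uses the last summand of (11) at depths $t_1,\dots,t_q$. Write the indices chosen at depth $t_i$ as $k=k_i-t_i$ and $j=h_i-t_i-1$. Then
$$0\le t_1<\dots<t_q<u\le h_q\le k_q\le\dots\le h_1\le k_1\le h_0=n.$$
Call such a list an *itinerary* $I$. There are at most $(n+1)^{3q+1}$ itineraries for each $q$.

Fix actions $a_1,\dots,a_q$. Play $a_i$ at time $t_i$, and play $\pi^*$ at all other times. Consider the event that, for every $i$, the state $s_{t_i}$ is $(k_i-t_i)$-undecided and $a_i\in A_{k_i-t_i}(s_{t_i})$. Let $\mu_I\le K^q$ be the sum of its probability over all choices of these actions.

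Since $\sum_i(k_i-h_i)\le k_1-u$,
$$g_n(s_0)\le C(n+1)+C\sum_{I:\,q\ge1}\mu_I\,\gamma^{-2(k_1-u)}\prod_{i=1}^q\big(Ch_{i-1}^5\big).\tag{12}$$

Fix $i\le q$. Drop the requirements after time $t_i$, at the price of a factor $K^{q-i}$, and continue with $\pi^*$ to depth $k_i$. Because $k_l\ge k_i$ for $l\le i$, each resulting path appears in $W^1_{k_i}(s_0)$, with weight at least $\prod_{l\le i}\gamma^{-2(k_i-t_l)}$. Therefore
$$\mu_I\le K^{q-i}\alpha_1\gamma^{-2dk_i}\prod_{l\le i}\gamma^{2(k_i-t_l)}.\tag{13}$$
Taking $i=q$ and using $k_q-t_l\ge q-l+1$ gives
$$\mu_I\le\alpha_1\gamma^{q^2-2dk_q}.\tag{14}$$

**(a)** By (13) with $i=1$ and by (14),
$$\mu_I\gamma^{-2(k_1-u)}\le K^q\alpha_1\gamma^{-2dn}\min(1,\gamma^{q^2-2n}).$$
Hence
$$g_n(s_0)\le\gamma^{-2dn}\sum_{q\ge0}(Cn^8)^{q+1}\min(1,\gamma^{q^2-2n}).$$
The terms with $q\le2\sqrt n$ sum to at most $e^{C\sqrt n\log(2n)}$. Each other term is at most $(Cq^{16})^{q+1}\gamma^{q^2/2}$, which is summable.

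**(b)** Itineraries with $q\le r$ contribute at most $Cn^{8r+1}\gamma^{-2n}$ to (12). For $q>r$, put $k=k_r$. The trivial bound, (13) with $i=r$, and (14) give
$$\mu_I\le K^q,\qquad\mu_I\le K^q\alpha_1\gamma^{2k-2ru},\qquad\mu_I\le\alpha_1\gamma^{q^2-2rk}.$$
Take their geometric mean, with weight $1/r$ on the second, $1/(2r^2)$ on the third, and the rest on the first. Since $\alpha_1\ge1$, this gives
$$\gamma^{2u}\mu_I\le K^q\alpha_1\gamma^{k/r+q^2/(2r^2)}.$$
For $i>r$, the numbers $t_i$, $k_i$, $h_i$ and $h_{i-1}$ are at most $k$, and so is $u$. These itineraries therefore contribute at most
$$Cn^{8r}\gamma^{-2n}\sum_{k\ge1}\gamma^{k/r}\sum_{q\ge1}(Ck^8)^q\gamma^{q^2/(2r^2)}.$$
The inner sum is at most $e^{C\log^2(2k)}$, so the double sum is finite.

**(c)** On the event defining $\mu_I$, the path before time $t_i$ satisfies the condition of Definition 2. So $s_{t_i}$ is $(k_i-t_i)$-undecided with conditional probability at most $C\gamma^{b(k_i-t_i)}$. This also holds for $t_i=0$, because $\Delta(s_0)>0$. Thus
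$$\mu_I\le C^q\gamma^{b(k_1-t_1)+bq(q-1)/2}.$$
By (12),
$$g_n(s_0)\le\gamma^{-(2-b)n}\sum_{q\ge0}(Cn^8)^{q+1}\gamma^{bq(q-1)/2}\le\gamma^{-(2-b)n}e^{C\log^2(2n)}.\qquad∎$$

### D.1 Proof of Theorem 5

For $1\le n\le n_\sigma$, we have $\beta_n\ge c\sigma$. The ceilings in Algorithm 4 therefore cost only a constant factor, and
$$\mathbb ET\le Cm\sum_{n=1}^{n_\varepsilon}n^2\gamma^{2n}g_n(s_0)+C\sqrt m\sum_{n=1}^{n_\varepsilon}\gamma^ng_n(s_0).$$
For $0<\varepsilon\le1/9$, we have $n_\varepsilon\le CL$ and $\gamma^{-n_\varepsilon}\le C/\varepsilon$.

- If $d<1/2$, both series converge by Lemma 4(a), even when $n_\varepsilon=\infty$.
- If $b>1$, both converge by Lemma 4(c). Gaps are bounded, so a margin above $2$ implies margin $2$.
- If $1/2\le d<1$, Lemma 4(a) shows that the first series converges and that the second sum is at most $\varepsilon^{1-2d}e^{C\sqrt L\log L}$.
- If $d\ge1$, Lemma 4(b) bounds the two sums by $CL^{8r+4}$ and $CL^{8r+1}/\varepsilon$, where $8r+4=8\lceil d\rceil+12$. ∎
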